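# A Short Proof of the Finite-Sample Bound for Biconvex Biclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short, elementary proof of the prediction error bound of Rosen, Chi and Xu for biconvex biclustering. Because the learned feature weights have bounded sum, it is enough to control the noise in one column at a time. Within a column, the Cauchy–Schwarz inequality and the definition of algebraic connectivity suffice. No singular value decomposition, pseudoinverse or Hanson–Wright inequality is needed. We recover the theorem for every local minimizer, with its original tuning condition and error bound. The same argument allows the affinities and hyperparameters to depend on the data.

*Keywords:* convex clustering, feature weights, algebraic connectivity, Poincaré inequality, sub-Gaussian noise

## 1 Introduction

Biclustering groups the rows and the columns of a data matrix at once, so that the matrix is nearly constant on the resulting blocks. One way to find such blocks is to fit a matrix of centroids under a penalty that pulls together pairs of rows and pairs of columns. This is convex biclustering (Chi et al., 2017), the two-way version of convex clustering (Hocking et al., 2011). To cope with uninformative features, Chakraborty and Xu (2023) added learned feature weights to convex clustering, and Rosen, Chi and Xu (2026) did so for biclustering. The main theorem of the latter paper bounds the prediction error of every local minimizer of the resulting biconvex objective.

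Error bounds in this area largely follow Tan and Witten (2015). One vectorizes the problem and changes coordinates using the singular value decomposition of a difference operator. The Hanson–Wright inequality then controls the noise in the kernel of that operator, and a union bound over edges, applied through a pseudoinverse, controls the rest. Chi et al. (2020) adapt this method to tensors, and Lin and Zhang (2024) to matrix-valued observations on general graphs. Chakraborty and Xu (2023) handle learned weights with a uniform Hanson–Wright inequality for bounded errors. For convex clustering without feature weights, Rosen and Xu (2026) allow data-dependent graphs, with a tuning threshold that involves the pseudoinverse applied to the noise. The only earlier proof of the biconvex biclustering bound that we know of is the original one. It carries out the Tan–Witten construction twice, for rows and for columns, and tracks the weights through both.

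Two observations make this construction unnecessary. First, the learned weights are nonnegative and have bounded sum. An inequality that holds in every column can therefore be summed against them, however they depend on the noise. Second, the penalty does not have to dominate the noise. A noise column of length $n$ and entrywise variance $\sigma^2$ has norm about $\sigma\sqrt n$, and the stated error bound already contains a term that pays for this much. The penalty only has to absorb the excess over $\sigma\sqrt n$, and a one-line Poincaré inequality shows that it does.

The tools themselves are standard. Starting from an optimality inequality is routine for the lasso (Bühlmann and van de Geer, 2011). Separating the constant part of a graph signal and using the spectral gap on the remainder is familiar from total variation denoising (Wang et al., 2016; Hütter and Rigollet, 2016; Jung and Vesselinova, 2018). Paying only for the noise that a penalty fails to absorb is a known principle of proximal denoising (Oymak and Hassibi, 2016). Our contribution is the columnwise argument that combines them.

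Section 2 sets out the objective and the noise model, Section 3 states the theorem, and Section 4 compares the two proofs. Appendices A and B contain the complete proof. Bold capitals denote matrices, and $\mathbf V_{i\cdot}$ and $\mathbf V_{\cdot\ell}$ are row $i$ and column $\ell$ of $\mathbf V$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. For $\mathbf a\in[0,\infty)^p$, we put $\langle \mathbf A,\mathbf B\rangle_{\mathbf a}=\sum_\ell a_\ell\,\mathbf A_{\cdot\ell}^\top\mathbf B_{\cdot\ell}$ and $\|\mathbf A\|_{\mathbf a}^2=\langle\mathbf A,\mathbf A\rangle_{\mathbf a}$. Finally, $\mathbf P=\mathbf 1_n\mathbf 1_n^\top/n$ is the orthogonal projection onto constant vectors, and $\mathbf Q=\mathbf I_n-\mathbf P$.

## 2 Biconvex Formulation

Let $\mathbf X\in\mathbb R^{n\times p}$ be the data, with $n,p\ge2$. The affinities $\boldsymbol\Phi\in\mathbb R^{n\times n}$ and $\boldsymbol\Psi\in\mathbb R^{p\times p}$ are adjacency matrices of undirected graphs with nonnegative edge weights. For a connected graph, the algebraic connectivity $\eta(\cdot)$ is the smallest nonzero eigenvalue of its Laplacian. The fusion penalty is the seminorm

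$$
J(\mathbf V)=\sum_{i<j}\sqrt{\Phi_{ij}}\,\|\mathbf V_{i\cdot}-\mathbf V_{j\cdot}\|+\sum_{k<\ell}\sqrt{\Psi_{k\ell}}\,\|\mathbf V_{\cdot k}-\mathbf V_{\cdot\ell}\|.
$$

Given $\gamma>0$ and $\lambda\ge0$, biconvex biclustering minimizes

$$
F(\mathbf V,\mathbf w)=\gamma J(\mathbf V)+\tfrac12\|\mathbf X-\mathbf V\|^2_{\mathbf w^2+\lambda\mathbf w}
\qquad\text{subject to } w_\ell\ge0,\quad \sum_{\ell=1}^p w_\ell=1, \tag{1}
$$

where $\mathbf w^2$ is the entrywise square. All that we need from the constraint is

$$
w_\ell^2+\lambda w_\ell\ge0,\qquad \sum_{\ell=1}^p\,(w_\ell^2+\lambda w_\ell)\le1+\lambda. \tag{2}
$$

The model is $\mathbf X=\mathbf U+\mathbf E$, where the entries of $\mathbf E$ are independent, centered and sub-Gaussian, with variance at most $\sigma^2$. Explicitly, there is a $K\ge1$ such that each $\xi=E_{i\ell}/\sigma$ satisfies

$$
\mathbb E\,\xi=0,\qquad \mathbb E\,\xi^2\le1,\qquad \mathbb E\,e^{\xi^2/K^2}\le2. \tag{3}
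$$

This also covers the convention in which $\sigma^2$ is a variance proxy, meaning $\mathbb E\,e^{s\xi}\le e^{s^2/2}$ for all $s$. In that case (3) holds with $K=2$, because an independent standard normal $g$ gives $\mathbb E\,e^{\xi^2/4}=\mathbb E\,e^{g\xi/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2$.

## 3 Finite-Sample Bounds for Local Minimizers

The following result contains Theorem 1 of Rosen, Chi and Xu (2026).

**Theorem 1.** *Under the model of Section 2, there are a constant $C>0$, depending only on $K$, and an event of probability at least $1-2(np)^{-C}$, determined by $\mathbf E$ alone, on which the following holds. For every $\lambda\ge0$, all connected $\boldsymbol\Phi$ and $\boldsymbol\Psi$, and every $\gamma$ with*

$$
\frac{\gamma}{np}>\frac{\sigma(1+\lambda)}{\sqrt{np}}\max\left(\sqrt{\frac{\log(p\|\boldsymbol\Phi\|_0)}{n\,\eta(\boldsymbol\Phi)}},\ \sqrt{\frac{\log(n\|\boldsymbol\Psi\|_0)}{p\,\eta(\boldsymbol\Psi)}}\right), \tag{4}
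$$

*each local minimizer $(\hat{\mathbf U},\hat{\mathbf w})$ of (1) satisfies*

$$
\frac{1}{2np}\|\mathbf U-\hat{\mathbf U}\|^2_{\hat{\mathbf w}^2+\lambda\hat{\mathbf w}}
\le\frac{\sigma^2(1+\lambda)}{2}\left[\frac1n+\frac1p+\sqrt{\frac{\log(np)}{np^2}}+\sqrt{\frac{\log(np)}{n^2p}}\right]+\frac{2\gamma}{np}J(\mathbf U). \tag{5}
$$

Condition (4) and bound (5) are exactly those of the original theorem. The probability stated there is

$$
1-2\exp\left\{-C\min\left[\log(np),\sqrt{\min(n,p)\log(np)}\right]\right\}-\frac{8}{np},
$$

which is less than $1-2(np)^{-C}$. The unspecified $C$ in that statement comes from the Hanson–Wright inequality, so it too depends on $K$. Under the variance proxy convention, our $C$ is an absolute constant.

The original theorem also assumes that the graphs are independent of $\mathbf E$. Here a single event serves all $\boldsymbol\Phi,\boldsymbol\Psi,\gamma$ and $\lambda$. They may therefore be computed from $\mathbf X$, provided the graphs are connected and (4) holds.

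## 4 Discussion

The proof below uses two statistics of each noise column, its mean and its norm, and one inequality for the row graph. The column penalty enters only as a seminorm. This removes both changes of coordinates, both pseudoinverses and both union bounds over edges from the original argument. It also avoids a delicate step there, in which the weights are extracted through $\operatorname{tr}(\mathbf W\mathbf M)\le(\max_i W_{ii})\operatorname{tr}(\mathbf M)$ for a nonnegative diagonal $\mathbf W$. That inequality can fail when the diagonal of $\mathbf M$ has mixed signs.

The proof also explains the term $\sigma^2(1+\lambda)/(2p)$ in (5). When the variance equals $\sigma^2$, this term is the expected loss of the raw data $\mathbf X$ under weights concentrated on one fixed column. Because the bound allows for that much error, very little is required of the penalty. Indeed, taking $t=2K^2\sqrt{\log(3p/\delta)}$ in (10) below gives a bound with probability at least $1-\delta$ as soon as

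$$
\gamma\ge2K^2\sigma(1+\lambda)\sqrt{\log(3p/\delta)/\eta(\boldsymbol\Phi)}.
$$

This threshold is free of the factor $\sqrt p$ that (4) imposes on $\gamma$.

## A An Inequality for Connected Affinity Graphs

The one fact about graphs that we need follows from the variational description of algebraic connectivity (Fiedler, 1973).

**Lemma 1 (Poincaré Inequality).** *If $\boldsymbol\Phi$ is connected and $\mathbf v$ is any column of $\mathbf V\in\mathbb R^{n\times p}$, then $\sqrt{\eta(\boldsymbol\Phi)}\,\|\mathbf Q\mathbf v\|\le J(\mathbf V)$.*

*Proof.* The Laplacian has quadratic form $\sum_{i<j}\Phi_{ij}(v_i-v_j)^2$, and its kernel consists of the constant vectors. Hence

$$
\eta(\boldsymbol\Phi)\|\mathbf Q\mathbf v\|^2\le\sum_{i<j}\Phi_{ij}(v_i-v_j)^2\le\Big(\sum_{i<j}\sqrt{\Phi_{ij}}\,|v_i-v_j|\Big)^2\le J(\mathbf V)^2.\qquad\square
$$

## B Proof of Theorem 1

The probabilistic input is a pair of textbook tail bounds for sums of independent scalars (Vershynin, 2018, Sections 2.5, 2.6 and 3.1). We include the usual Chernoff argument so that the proof is self-contained.

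**Lemma 2 (Mean and Norm of a Noise Column).** *Let $\boldsymbol\xi\in\mathbb R^n$ have independent entries satisfying (3), and let $c=1/(4K^4)$. For every $t>0$, with probability at least $1-3e^{-ct^2}$,*

$$
\|\mathbf P\boldsymbol\xi\|\le t\qquad\text{and}\qquad\|\boldsymbol\xi\|\le\sqrt n+t.
$$

*Proof.* We first check that $\mathbb E\,e^{s\xi_i}\le e^{K^2s^2}$ for all real $s$. If $K|s|\le1$, this follows from $e^x\le x+e^{x^2}$ and Jensen's inequality $\mathbb E\,e^{s^2\xi_i^2}\le2^{K^2s^2}$. If $K|s|>1$, it follows from $s\xi_i\le K^2s^2/4+\xi_i^2/K^2$ and $2<e^{3/4}$. Since $\|\mathbf P\boldsymbol\xi\|=|\sum_i\xi_i|/\sqrt n$, Chernoff's bound gives $\Pr(\|\mathbf P\boldsymbol\xi\|>t)\le2e^{-t^2/(4K^2)}$.

For $0\le s\le K^{-2}$, expanding the exponential and using (3) gives $\mathbb E\,e^{s\xi_i^2}\le1+s+K^4s^2\le e^{s+K^4s^2}$. Take $s=t/[K^4(\sqrt n+t)]$, so that $nK^4s\le t\sqrt n$. Then

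$$
\Pr(\|\boldsymbol\xi\|>\sqrt n+t)\le e^{-s(2t\sqrt n+t^2-nK^4s)}\le e^{-st(\sqrt n+t)}=e^{-t^2/K^4}.\qquad\square
$$

*Proof of Theorem 1.* Fix $t>0$, to be chosen at the end. By Lemma 2 and a union bound over columns, the event

$$
\|\mathbf P\mathbf E_{\cdot\ell}\|\le\sigma t\quad\text{and}\quad\|\mathbf E_{\cdot\ell}\|\le\sigma(\sqrt n+t)\qquad\text{for all }\ell \tag{6}
$$

fails with probability $q\le3pe^{-ct^2}$. We work on this event and suppose for now that

$$
\gamma\sqrt{\eta(\boldsymbol\Phi)}\ge(1+\lambda)\,\sigma t. \tag{7}
$$

Write $\boldsymbol\Delta=\hat{\mathbf U}-\mathbf U$ and $\mathbf a=\hat{\mathbf w}^2+\lambda\hat{\mathbf w}$.

**Using local optimality.** Move $\hat{\mathbf U}$ toward $\mathbf U$, keeping $\hat{\mathbf w}$ fixed. Since $J$ is convex and $\mathbf X-\hat{\mathbf U}=\mathbf E-\boldsymbol\Delta$, all small $s>0$ satisfy

$$
0\le\frac{F(\hat{\mathbf U}-s\boldsymbol\Delta,\hat{\mathbf w})-F(\hat{\mathbf U},\hat{\mathbf w})}{s}
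\le\langle\mathbf E-\boldsymbol\Delta,\boldsymbol\Delta\rangle_{\mathbf a}+\frac s2\|\boldsymbol\Delta\|_{\mathbf a}^2+\gamma J(\mathbf U)-\gamma J(\hat{\mathbf U}).
$$

Let $s\to0$ and use $J(\hat{\mathbf U})\ge J(\boldsymbol\Delta)-J(\mathbf U)$ to obtain

$$
\|\boldsymbol\Delta\|_{\mathbf a}^2\le\langle\mathbf E,\boldsymbol\Delta\rangle_{\mathbf a}-\gamma J(\boldsymbol\Delta)+2\gamma J(\mathbf U). \tag{8}
$$

**Bounding one column.** Let $\mathbf e=\mathbf E_{\cdot\ell}$ and $\mathbf d=\boldsymbol\Delta_{\cdot\ell}$. Then

$$
\begin{aligned}
\mathbf e^\top\mathbf d&=(\mathbf P\mathbf e)^\top\mathbf P\mathbf d+\mathbf e^\top\mathbf Q\mathbf d\\
&\le\sigma t\,\|\mathbf P\mathbf d\|+\sigma\sqrt n\,\|\mathbf Q\mathbf d\|+\sigma t\,\|\mathbf Q\mathbf d\|\\
&\le\frac12\|\mathbf d\|^2+\frac{\sigma^2(n+t^2)}{2}+\frac{\gamma}{1+\lambda}J(\boldsymbol\Delta).
\end{aligned} \tag{9}
$$

The second line is Cauchy–Schwarz with (6). In the third line, we applied $xy\le(x^2+y^2)/2$ to the first two terms, using $\|\mathbf P\mathbf d\|^2+\|\mathbf Q\mathbf d\|^2=\|\mathbf d\|^2$. We applied Lemma 1 and (7) to the last term.

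Multiply (9) by $a_\ell$ and sum over $\ell$. By (2),

$$
\langle\mathbf E,\boldsymbol\Delta\rangle_{\mathbf a}\le\frac12\|\boldsymbol\Delta\|_{\mathbf a}^2+\frac{\sigma^2(1+\lambda)}{2}(n+t^2)+\gamma J(\boldsymbol\Delta).
$$

Substituting this into (8) cancels $\gamma J(\boldsymbol\Delta)$ and leaves

$$
\frac12\|\boldsymbol\Delta\|_{\mathbf a}^2\le\frac{\sigma^2(1+\lambda)}{2}(n+t^2)+2\gamma J(\mathbf U). \tag{10}
$$

**Choosing $t$.** Put $L=\log(np)>1$ and $t^2=(p+L)/4$. With this choice, the event (6) does not involve $\boldsymbol\Phi,\boldsymbol\Psi,\gamma$ or $\lambda$. Three checks remain.

1. *Condition (4) implies (7).* Connectivity gives $\|\boldsymbol\Phi\|_0\ge n-1$, whether one counts nonzero entries or edges. Hence $p\|\boldsymbol\Phi\|_0\ge np/2\ge\sqrt{np}$, and (4) yields
$$
\frac{\gamma^2\,\eta(\boldsymbol\Phi)}{\sigma^2(1+\lambda)^2}>p\log(p\|\boldsymbol\Phi\|_0)\ge\frac{pL}{2}\ge t^2.
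$$

2. *Inequality (10) implies (5).* Since $\log p\le p$ and $\log n\le\min(n,L)\le\sqrt{nL}$, we have $n+t^2\le n+p+\sqrt{nL}$. Dividing (10) by $np$ gives (5), even without its last square root.

3. *The probability is as stated.* Since $xe^{-x}\le1$,
$$
q\le3pe^{-cp/4}(np)^{-c/4}\le(12/c)(np)^{-c/4}.
$$
Let $m=\log_2(12/c)\ge1$. As $q\le1$, we get $q\le q^{1/m}\le2(np)^{-C}$ with $C=c/(4m)$, which depends only on $K$. $\qquad\square$
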